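# Graph Pattern Mining through Black-box Relations: The Trade-off between Tests and Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The R-GPM framework scores patterns through the classes that a user-defined equivalence relation forms among the $N$ connected $k$-node subgraphs of a graph. It aims to make few relation tests, and to make them in parallel. We show that these aims conflict when the relation is a black box. For every fixed $r\ge4$, estimating a pattern's share of the classes to constant additive error in $r$ parallel rounds takes
$$\Theta\big(N\,(N\log N)^{1/(2r-1)}\big)$$
tests in the worst case. For $r\le3$ our bounds differ by a factor $O(\log^{1/3}N)$. A sequential algorithm needs $\Theta(N)$ tests, but reaching $N\operatorname{polylog}N$ tests takes $\Theta(\log N/\log\log N)$ rounds. The same bounds hold for estimating the number of parts of a hidden partition within a constant factor, whose query and round complexity were asked for by Chakrabarty, Dudeja and Saulpic.

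## I. Introduction

Graph pattern mining usually ranks a pattern by its number of occurrences. Teixeira, Cotta, Ribeiro and Meira [1] let the user declare some occurrences equivalent, through a relation R, and rank patterns by their classes instead. In their *motif class counting* task, the score $F$ of a pattern is the fraction of all classes that have this pattern.

Testing every pair of the $N$ subgraphs computes $F$ with $\Theta(N^2)$ tests. Their framework, R-GPM, samples in order to avoid most of these tests, and distributes the samples over many cores. Its estimator of $F$ is consistent and performs well in experiments, but [1] gives no bound on the number of tests needed for a given accuracy.

We ask how far any such framework can go if it must accept every relation. The algorithm receives the whole graph and unlimited computation. We count only its relation tests and the parallel rounds in which it makes them.

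**Contributions:** We prove the following worst-case bounds for randomized algorithms with constant error. Constant factors are omitted.

| Rounds | Tests needed | Tests sufficient |
|---|---|---|
| $1$ | $N^2$ (see also [2]) | $N^2$ |
| $2$ | $N^{4/3}$ | $N^{4/3}\log^{1/3}N$ |
| $3$ | $N^{6/5}$ | $N^{6/5}\log^{1/5}N$ |
| fixed $r\ge4$ | $N(N\log N)^{1/(2r-1)}$ | $N(N\log N)^{1/(2r-1)}$ |
| unlimited | $N$ | $N$ |

The main result is the lower bound for $r\ge3$. For a fixed label set, it holds on every graph in which two patterns have $\Omega(N)$ occurrences each. For unlimited rounds we also determine the dependence on the error.

Counting classes turns out to be much less parallel than learning them. A partition can be learned with a near-optimal number of tests in a constant number of rounds [2]. Estimating its number of parts can take far fewer tests, but approaching that smaller optimum takes $\Theta(\log N/\log\log N)$ rounds.

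The lower bounds concern black-box relations. They do not restrict an algorithm that exploits the definition of one particular relation, such as pattern percolation.

## II. Preliminaries

Fix $k\ge2$ and a finite set of node labels. Let $\mathcal S^{(k)}$ be the set of connected induced $k$-node subgraphs of a labeled graph $G$, and let $N=|\mathcal S^{(k)}|$. The *pattern* of a subgraph is its labeled isomorphism type. As in [1], R is *equivalence-isomorphic*: it is an equivalence relation on $\mathcal S^{(k)}$ under which related subgraphs have the same pattern.

**Problem statement:** Let $\kappa$ be the number of classes, and let $\kappa_P$ be the number with pattern $P$. We wish to estimate $\kappa$ and
$$F(P)=\kappa_P/\kappa .$$
This is the statistic of [1] with subgraph function $g(S)=1/|C_{\mathrm R,S}|$, where $C_{\mathrm R,S}$ is the class of $S$.

**Definition 1 (Tests and rounds).** A *test* of two subgraphs reveals whether they are related. An *$r$-round algorithm* makes its tests in $r$ batches. Each batch may depend on $G$, on random coins and on the answers to earlier batches. The *cost* $Q$ is the maximum total number of tests. The algorithm must succeed with probability at least $2/3$ for every R.

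We may assume that no pair is tested twice. Our lower bounds use only success probability $0.6$. They therefore apply to worst-case expected cost too, by stopping an algorithm at twenty times that cost.

**R-GPM uses two rounds.** Consider R-GPM with its parameters fixed in advance and without its optional pruning function. Its upper-layer walk and its bounded searches do not depend on R, so the tests that build its supernodes form one round. Its tours depend on R only through the supernodes, so the tests along them form a second round. Theorem 1 shows that no setting of the parameters brings its worst-case cost below $\Omega(N^{4/3})$.

## III. A Lower Bound for Relation-based Mining

**Theorem 1.** *Let two patterns $P$ and $P'$ have at least $n$ occurrences each in $G$, where $n$ is large, and let $1\le r\le\ln n/\ln\ln n$. Suppose that an $r$-round algorithm estimates $F(P)$ within a fixed additive error smaller than $1/2$, or estimates $\kappa$ within a fixed factor. Then*
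$$Q=\begin{cases}\Omega\big(n^{1+1/(2r-1)}\big)&\text{if } r\le3,\\[2pt] \Omega\big(r^{-2}\,n\,(n\log n)^{1/(2r-1)}\big)&\text{if } r\ge4.\end{cases}$$
*The constants do not depend on $r$ or $G$. The bounds also hold for estimating the number of parts of a partition of $n$ items within a fixed factor.*

A path whose two halves carry different labels has $n=\Theta(N)$.

**Proof overview.** We hide a small set of rare items among decoy classes of many different sizes. The answer depends on whether the rare items are related to each other. An item that has received only negative answers could belong to any decoy class it has not met. We show that, for a rare item, each round rules out too few class sizes to expose it in time.

The proof has four parts. We reduce to a problem about partitions, define the hard relations, prove two recoloring lemmas, and apply them round by round.

### A. From graphs to partitions

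In the *gap problem*, a hidden partition of $n$ items has $\kappa'$ classes. The algorithm chooses its first round. It is then told an integer $K_0\in[K_{\min},n]$, and must distinguish $\kappa'\le K_0/\gamma$ from $\kappa'\ge\gamma K_0$.

**Lemma 1.** *For some constant integers $\gamma\ge2$ and $K_{\min}$, an algorithm as in Theorem 1 solves the gap problem with no more rounds or tests.*

*Proof.* For partitions this is immediate. For graphs, identify the items with $n$ occurrences of $P$. Group all other subgraphs into one class per pattern. There are $O(1)$ patterns, so $\kappa=\kappa'+O(1)$, which handles estimators of $\kappa$.

For an estimator of $F$, also split the occurrences of $P'$ into $K_0$ classes. Then
$$F(P)=\frac{\kappa'+O(1)}{\kappa'+K_0+O(1)}.\tag{1}$$
In the two cases, this is within $1/\gamma+O(1/K_0)$ of $0$ and of $1$, respectively. The first round is chosen before any answer is received, so the simulation needs $K_0$ only afterwards. ∎

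### B. The hard relations

Let $K$ be even. There are several *levels*, each with $K$ colors of its own and a mass $w_j$. Independently of the other items, each item receives any given color of level $j$ with probability $w_j/K$, or is *rare* with probability $w_*$. Its *type* is its level, or $*$ if it is rare. Level $0$ will always have mass at least $1/2$.

We define two relations. In both, each color that occurs forms one class.

- In $\mathrm R_1$, every rare item is a class by itself.
- In $\mathrm R_0$, the rare items draw independent uniform *tags* from $\{1,\dots,K\}$, and those with equal tags form a class.

We analyze the run on $\mathrm R_1$, which is independent of the tags. With the same coins, the run on $\mathrm R_0$ is identical unless some test compares two rare items with equal tags.

Let $Q_s$ be the number of tests in round $s$. The *partners* of an item are the items it has been tested against.

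**Definition 2 (Free and spoiled items).** An item is *$j$-free after round $s$* if all its answers so far are negative and at most $K/2$ of its partners so far have level $j$. An item is *spoiled* if, during the whole run, it receives a positive answer or takes part in at least $K/2$ tests.

An unspoiled item is $0$-free after every round.

### C. Recoloring

**Lemma 2.** *Let $a,b$ be types and $j,j'$ levels. Consider the ordered pairs $(x,y)$ tested in round $s$ such that $x$ has type $a$, $y$ has type $b$, and after round $s-1$ the item $x$ is $j$-free and $y$ is $j'$-free. Their expected number is at most*
$$8\,\frac{w_aw_b}{w_jw_{j'}}\;\mathbb E Q_s .$$

*Proof.* Fix $x,y$, and condition on the coins and on the draws of all other items. This determines a *ghost run*, in which $x$ and $y$ are singletons. As long as $x$ and $y$ receive only negative answers, the real run follows the ghost run.

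Hence $(x,y)$ can be counted only if the ghost run tests this pair in round $s$, and before that round gives $x$ at most $K/2$ partners of level $j$ and $y$ at most $K/2$ partners of level $j'$. Assume this. The pair is then counted with conditional probability at most $w_aw_b$.

No pair is tested twice, so the earlier ghost partners of $x$ and $y$ are all among the conditioned items. With probability at least $(w_j/2)(w_{j'}/2)$, each of $x,y$ draws a color that none of its earlier ghost partners has. In that case the real run tests the pair in round $s$. Thus
$$\Pr[(x,y)\text{ is counted}]\le\frac{4w_aw_b}{w_jw_{j'}}\Pr[\{x,y\}\text{ is tested in round }s].$$
Sum over ordered pairs. ∎

**Lemma 3.** *For any number of rounds, the expected number of spoiled items of type $b$ is at most $16Qw_b/K$.*

*Proof.* Fix $y$, condition on the coins and the other items, and consider the ghost run in which $y$ is a singleton. Let $d_y$ be the smaller of $K/2$ and the number of ghost partners of $y$. List these partners in order of time.

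With probability at least $w_0/2\ge1/4$, the item $y$ draws a color absent from its first $d_y$ ghost partners. The real run then makes all of those $d_y$ tests. Each test involves two items, so $\sum_y\mathbb E d_y\le8Q$.

If $d_y<K/2$, then $y$ is spoiled only if it shares a color with a ghost partner. It does so and has type $b$ with probability at most $d_yw_b/K$. If $d_y=K/2$, then $y$ has type $b$ with probability $w_b=2d_yw_b/K$. Summing the bound $2d_yw_b/K$ over $y$ proves the lemma. ∎

### D. Rare items stay hidden

Put $\Gamma=2\gamma^2(r+2)$ and $w_*=\Gamma K/n$. For $r\ge3$, define
$$L=\begin{cases}1&r=3,\\ \lfloor(\log_2n)/(4r)\rfloor&r\ge4,\end{cases}\qquad D=(Ln)^{1/(2r-1)}.$$
For large $n$ we have $D\ge\sqrt{\ln n}$, $L\ge1$ and $2^L\le\sqrt D$.

Let $\mathcal K$ consist of the $L$ largest powers of two not exceeding $D^{r-1}/8$. Every $K\in\mathcal K$ exceeds $D^{r-1}/2^{L+3}$, so
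$$K\ge D^{r-2}\ge n^{1/5},\qquad K\ge D^2/16,\qquad K\le\sqrt{Ln}.\tag{2}$$

We use the levels $0,1,\dots,r-1$ and one auxiliary level $\circ$, with masses
$$w_\circ=\frac K{D^{r-1}},\qquad w_1=\frac LD,\qquad w_j=\frac{KD^{r-j}}n\quad(2\le j\le r-1).$$
Level $0$ takes the remaining mass. Note that
$$w_2=\frac{w_1w_\circ}{D},\qquad w_j=\frac{w_{j-1}}D\quad(j\ge3).\tag{3}$$
Since $w_\circ\le1/8$ and $w_*+w_1+\dots+w_{r-1}=o(1)$, we have $w_0\ge1/2$ and $w_0\ge w_1\ge\dots\ge w_{r-1}$.

**Lemma 4.** *Let $r\ge3$, and consider an $r$-round algorithm for the gap problem with cost $Q=\delta nD$. There is a $K\in\mathcal K$, depending only on the distribution of its first round, with the following property. With probability $1-O(\delta\Gamma^2)-o(1)$, at most $K/50$ tests compare two rare items.*

*Proof.* Let $\mathcal E_i$ be the event that every rare item is $i$-free after round $i$. The event $\mathcal E_0$ always holds. Rare items receive no positive answers, so $\mathcal E_i$ fails only if some rare item has more than $K/2$ partners of level $i$. We will often use
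$$Qw_*=\delta\Gamma KD.$$

*Choice of $K$.* Let $\deg(x)$ count the first-round tests of $x$. For $K\in\mathcal K$, put $\theta_K=K/(4w_1)$, and let $\nu_K$ be the expected number of items with $\deg(x)>\theta_K$. Consecutive thresholds differ by a factor of two, so those below $\deg(x)$ sum to at most $2\deg(x)$. Hence $\sum_K\theta_K\nu_K\le4Q$. Choose $K$ with
$$\nu_K\le\frac{4Q}{L\theta_K}=\frac{16Q}{KD}.$$

*Round 1.* The first round is independent of the colors. Let $\mathcal G$ be the event that, for both $j\in\{1,\circ\}$, every item with $\deg(x)\le K/(4w_j)$ has at most $K/2$ first-round partners of level $j$. By the Chernoff bound and (2), $\mathcal G$ fails with probability at most $2ne^{-K/12}=o(1)$.

Some rare item has $\deg(x)>\theta_K$ with probability at most $w_*\nu_K\le16\delta\Gamma$. Therefore $\Pr[\mathcal G\setminus\mathcal E_1]\le16\delta\Gamma$.

*Round 2.* On $\mathcal G\cap\mathcal E_1$, every level-2 item $y$ that meets a rare item in the first two rounds belongs to one of four groups. We bound the expected size of each.

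1. It meets a rare item in round 1. The bound is $2Qw_*w_2\le2\delta\Gamma K$.
2. It is $\circ$-free after round 1, and in round 2 meets a rare item that was $1$-free after round 1. Lemma 2 and (3) give $8Qw_*w_2/(w_1w_\circ)=8\delta\Gamma K$.
3. It receives a positive answer in round 1. The bound is $2Qw_2^2/K=2\delta KL/D^2$.
4. It has $\deg(y)>K/(4w_\circ)=D^{r-1}/4$. At most $8Q/D^{r-1}$ items have such a degree, so the bound is $8Qw_2/D^{r-1}=8\delta K$.

If $\mathcal E_2$ fails, these groups contain more than $K/2$ items in total. By Markov's inequality, $\Pr[(\mathcal G\cap\mathcal E_1)\setminus\mathcal E_2]=O(\delta\Gamma)$.

*Round $i$, for $3\le i\le r-1$.* Suppose that $\mathcal E_0,\dots,\mathcal E_{i-1}$ hold, and that a level-$i$ item $y$ meets a rare item $x$ in round $s\le i$. After round $s-1$, the item $x$ is $(s-1)$-free, and $y$ is $0$-free unless it is spoiled.

By Lemma 3 and (2), the expected number of spoiled level-$i$ items is at most
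$$16Qw_i/K=16\delta D^{r-i+1}\le16\delta K.$$
By Lemma 2 and (3), the expected number of tested pairs $(x,y)$ with the stated types and freeness is at most
$$\sum_{s\le i}8\,\frac{w_*w_i}{w_{s-1}w_0}\,\mathbb EQ_s\le16Qw_*\frac{w_i}{w_{i-1}}=16\delta\Gamma K.$$
So $\mathcal E_i$ is the first of the events to fail with probability $O(\delta\Gamma)$.

*Tests between rare items.* We have shown that $\mathcal E_0,\dots,\mathcal E_{r-1}$ all hold with probability $1-O(r\delta\Gamma)-o(1)$. On these events, consider a test in round $s$ between two rare items that are not both spoiled. After round $s-1$, one of them is $0$-free and the other is $(s-1)$-free. By Lemma 2, the expected number of tests of this form is at most
$$16Qw_*^2/w_{r-1}=16\delta\Gamma^2K.$$
Their number exceeds $K/100$ with probability $O(\delta\Gamma^2)$.

By Lemma 3, the expected number of spoiled rare items is at most $16\delta\Gamma D$. With probability $1-O(\delta\Gamma)$ there are at most $D/40$ of them. By (2), they then form at most $D^2/1600\le K/100$ pairs. Adding the failure probabilities and using $r\le\Gamma$ completes the proof. ∎

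*Proof of Theorem 1.* By Lemma 1, it suffices to consider the gap problem. We announce $K_0=\gamma(r+2)K$, which lies in $[K_{\min},n]$ for each choice of $K$ below.

There will be at most $r+1$ levels, so $\mathrm R_0$ has at most $(r+2)K=K_0/\gamma$ classes. The relation $\mathrm R_1$ has at least as many classes as rare items. By the Chernoff bound, this is at least $\Gamma K/2=\gamma K_0$, except with probability $e^{-\Gamma K/8}$. For large $K$, the two runs of a correct algorithm must therefore differ with probability at least $0.15$.

For $r\ge3$, choose $K$ by Lemma 4. A tested pair of rare items has equal tags with probability $1/K$, so the runs differ with probability at most $1/50+O(\delta\Gamma^2)+o(1)$. Hence $\delta=\Omega(r^{-2})$ and $Q=\Omega(nD/r^2)$. For $r\ge4$ we have $L\ge(\log_2 n)/(8r)$, and $(8r)^{1/(2r-1)}$ is bounded. This gives the stated bounds.

For $r=2$, take $K$ to be a large even constant, and use levels $0$ and $1$ with $w_1=n^{-1/3}$. Round 1 compares a rare item with a rare or level-1 item with probability at most $2Qw_*(w_1+w_*)=O(Q/n^{4/3})$. Otherwise, all rare items are $1$-free after round 1. Lemma 2 bounds the expected number of round-2 tests between such items by $8Qw_*^2/w_1^2=O(Q/n^{4/3})$. Thus $Q=\Omega(n^{4/3})$.

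For $r=1$, use the same $K$ and level $0$ alone. Two rare items are compared with probability at most $Qw_*^2=O(Q/n^2)$. ∎

## IV. Estimators that Meet the Bound

Put the subgraphs in a uniformly random order $y_1,\dots,y_N$, and call them *pivots*. The first pivot of each class is its *leader*. Independently, draw uniform *candidates* $x_1,x_2,\dots$ from $\mathcal S^{(k)}$ with replacement.

Fix $0<\varepsilon\le1$ and $t=\lceil100/\varepsilon^2\rceil$. Let $\tau$ be the index of the $t$-th candidate that is a leader. Define $\hat\kappa=tN/\tau$, and let $\hat F(P)$ be the fraction of these $t$ leaders that have pattern $P$.

Given the pivot order, the $t$ leaders represent independent uniform classes. Hence $\hat F$ is unbiased and $\mathbb E\sum_P(\hat F(P)-F(P))^2\le1/t$. Also, $\tau$ is a sum of $t$ independent geometric variables of mean $N/\kappa$, so $\operatorname{Var}\tau\le(\mathbb E\tau)^2/t$. By the inequalities of Markov and Chebyshev, with probability at least $0.95$,
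$$\sum_P\big(\hat F(P)-F(P)\big)^2\le\varepsilon^2,\qquad|\hat\kappa-\kappa|\le\varepsilon\kappa,\qquad\tau\le\frac{2tN}{\kappa}.\tag{4}$$
It remains to recognize the leaders with few tests. Nothing in this section uses the graph structure, so it applies to arbitrary partitions.

### A. Estimating $F$ in $r$ rounds

**Theorem 2.** *Let $N$ be large and $2\le r\le\ln N/\ln\ln N$. For every graph and relation, Algorithm 1 satisfies (4) with probability at least $0.9$. It uses $r$ rounds and*
$$O\big(r^2\varepsilon^{-2}\,N\,(N\log N)^{1/(2r-1)}\big)$$
*tests.*

In this subsection, set
$$D=(N\ln N)^{1/(2r-1)},\qquad h=\lceil D^{r-1}\rceil,\qquad m_i=\lceil N/D^{r-i}\rceil\quad(2\le i\le r),$$
$$d_a=\Big\lceil\frac{m_2}D\min\Big\{1,\frac{3tN}{ah}\Big\}\Big\rceil,\qquad B=6\cdot10^4\,rtND.$$
Since $D^2\ge N^{1/r}\ge\ln N$, we have $h\le m_2\le\dots\le m_r=N$.

A candidate is *resolved* once it receives a positive answer, where comparing an item with itself counts as positive. We always test a candidate against a subset of a pivot prefix that contains all the leaders of that prefix. Its earliest positive partner is therefore its leader, so we know whether a resolved candidate is itself a leader.

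**Algorithm 1: Round-bounded class sampling**

1. Draw the pivot order and the candidates $x_1,\dots,x_{2tN}$.
2. *Round 1.* Test each $x_a$ against $y_1,\dots,y_{d_a}$. Also test each of $y_1,\dots,y_{m_2}$ against $y_1,\dots,y_h$.
3. Let $H_2$ consist of the pivots among the first $m_2$ that were not found related to an earlier pivot. For $i\ge3$, let $H_i=\{y_1,\dots,y_{m_i}\}$.
4. *Round $i$, for $i=2,\dots,r$.* Test the first $\lfloor B/|H_i|\rfloor$ unresolved candidates against $H_i$. Discard the other unresolved candidates.
5. Compute $\hat F$ and $\hat\kappa$ from the first $t$ candidates known to be leaders. Report failure if there are fewer.

The analysis rests on the fact that a prefix of the pivots misses few items.

**Lemma 5.** *A candidate is unrelated to all of $y_1,\dots,y_m$ with probability at most $\kappa/m$. The same holds for each pivot $y_j$ with $j>m$.*

*Proof.* Write $p_C=|C|/N$ for a class $C$. The first probability is at most $\sum_Cp_C(1-p_C)^m\le\kappa/m$. For the second, at most $\kappa$ of the $m+1$ items $y_1,\dots,y_m,y_j$ are unrelated to all the others, and these items are exchangeable. ∎

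*Proof of Theorem 2.* Rounds $2,\dots,r$ cost at most $rB$ in total. In round 1, the tests between pivots cost at most $m_2h\le4ND$. Comparing a sum with an integral, the remaining tests cost
$$\sum_{a\le2tN}d_a\le2tN+\frac{m_2}{D}\cdot\frac{3tN}h\,(1+\ln h)=O(tND),$$
because $m_2/(Dh)\le2D/\ln N$. This proves the cost bound.

Let $A=\lceil2tN/\kappa\rceil$, so that $A\le3tN/\kappa$ and $A\le 2tN$. By (4), it suffices to show that $x_1,\dots,x_A$ are all resolved with probability at least $0.95$.

Among these candidates, let $U_1$ count those unresolved after round 1. For $i\ge2$, let $U_i$ count those unrelated to the first $m_i$ pivots. If $U_{i-1}|H_i|\le B$ for every $i$, none of them is discarded. Since $H_r$ contains every leader, all of them are then resolved.

Put $\mu=\min\{1,\kappa/h\}$. For $a\le A$ we have $d_a\ge m_2\mu/D$. Lemma 5 gives
$$\mathbb EU_1\le\frac{3tND}{m_2\mu},\qquad \mathbb E|H_2|\le\min\Big\{m_2,\ \kappa+\frac{m_2\kappa}h\Big\}\le2m_2\mu .$$
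With probability at least $0.98$, neither quantity exceeds $100$ times its bound. The unknown factor $\mu$ cancels in their product, so $U_1|H_2|\le B$.

For $i\ge3$, Lemma 5 gives $\mathbb E[U_{i-1}]\,m_i\le A\kappa\,m_i/m_{i-1}\le6tND$. By Markov's inequality, the total failure probability of these rounds is at most $10^{-4}$. ∎

**Corollary 1.** *For fixed error, $O(N\log^3N)$ tests suffice in $O(\log N/\log\log N)$ rounds. For every constant $c$, an algorithm with worst-case cost $O(N\log^cN)$ needs $\Omega(\log N/\log\log N)$ rounds.*

*Proof.* For the first claim, take $r=\lfloor\ln N/\ln\ln N\rfloor$ in Theorem 2. For the second, apply Theorem 1 with $n=\Theta(N)$. Either $r>\ln n/\ln\ln n$, or $n^{1/(2r-1)}=O(\log^{c+2}n)$. ∎

### B. Estimating $F$ with unlimited rounds

**Theorem 3.** *With unlimited rounds, the unbiased estimator $\hat F$ and the estimator $\hat\kappa$ can be computed with at most $tN=O(N/\varepsilon^2)$ expected tests. Conversely, there is a constant $\varepsilon_0>0$ such that, for $G$ as in Theorem 1 and $n^{-1/2}\le\varepsilon\le\varepsilon_0$, estimating $F(P)$ within $\varepsilon$ or $\kappa$ within $\varepsilon\kappa$ takes $\Omega(n/\varepsilon^2)$ tests.*

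*Proof.* Test each candidate against $y_1,y_2,\dots$ until the first positive answer. The expected cost per candidate is
$$\sum_C\frac{|C|}N\cdot\frac{N+1}{|C|+1}\le\kappa .$$
For every pivot order, the expected number of candidates is $tN/\kappa$. Wald's identity, applied conditionally on the order, gives the upper bound. Stopping after $10tN$ tests yields a bound on the maximum cost, with success probability at least $0.85$.

For the lower bound, give each of $n$ items a uniform color out of $2n$, and an independent bit that equals $1$ with probability $\beta$. Distinct items are related if their colors agree and both bits equal $1$. Then
$$\mathbb E\kappa'=n(1-\beta)+2n\Big(1-\big(1-\tfrac\beta{2n}\big)^n\Big).$$
For $\beta\ge1/4$, the derivative in $\beta$ is at most $-n/20$. Changing one item changes $\kappa'$ by at most one, so the Efron–Stein inequality gives $\operatorname{Var}\kappa'\le n\le\varepsilon^2n^2$.

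Let $\beta=1/2\pm c_0\varepsilon$, where $c_0$ is a large constant and $\varepsilon_0=1/(4c_0)$. Embed the items as in Lemma 1, with $K_0=n$. By (1) and Chebyshev's inequality, either kind of estimate identifies the sign with probability at least $0.55$.

An observer who knows the colors and coins can simulate the algorithm, reading an item's bit only when the item is tested against another of its color. Fix the bits and apply Lemma 3 to these color comparisons, with one level and $K=2n$. The observer reads at most $8Q/n$ bits in expectation.

By the chain rule, the Kullback–Leibler divergence between the observer's views for the two signs is $O(\varepsilon^2Q/n)$. Pinsker's inequality requires it to be $\Omega(1)$. ∎

## V. Related Work

Subgraph relations, the statistic $F$ and the goal of saving relation tests come from Teixeira et al. [1].

The closest complexity results concern learning a whole partition. For $N$ items, at most $\kappa$ parts and constant $r$, Black, Mazumdar and Saha [3] show that deterministic $r$-round learning takes $\Theta(N^{1+1/(2^r-1)}\kappa^{1-1/(2^r-1)})$ tests. Such rapid gains from extra rounds go back to parallel maximum finding [4]. Our exponent has $2r-1$ in place of $2^r-1$, so the two first differ at three rounds.

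Chakrabarty, Dudeja and Saulpic [2] show that randomized learning is near-optimal in a constant number of rounds. Their Appendix A asks for the query and round complexity of estimating the number of parts. Among its observations is a non-adaptive lower bound, which already gives $\Omega(N^2)$ for one round. We include $r\le2$ for completeness.

The sequential upper bound in Theorem 3 uses known ideas. Counting canonical representatives, and balancing the cost of a sample against the number of samples, appear in Karp, Luby and Madras [5]. Related estimators count connected components [6], [7]. Our algorithmic contribution is the schedule of Algorithm 1, in particular its first two rounds.

Hiding rare values is standard in lower bounds for distinct-value estimation [8], where a sample reveals its value and no comparisons are needed. Instances that are uncovered one layer per round are used in lower bounds for parallel search [9] and adaptive optimization [10]. Section III combines these two ideas with a recoloring argument for pairwise tests.

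## VI. Conclusions

For black-box relations, sampling reduces motif class counting from a quadratic to a linear number of tests, and no further in the worst case. Coming within polylogarithmic factors of that saving takes $\Theta(\log N/\log\log N)$ dependent rounds, however many cores are available. A two-round design such as R-GPM cannot do better than $\Omega(N^{4/3})$.

Our bounds match up to constants for one round, for every fixed $r\ge4$, and for unlimited rounds. We have not closed the gaps of $\log^{1/3}N$ and $\log^{1/5}N$ at two and three rounds. We also leave open the exact number of rounds needed for a strictly linear number of tests.
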